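# Quantum Realizations of the Mean Response of Lossless Finite-level Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under coherent driving, the mean output of an open $n$-level quantum system is the output of a classical bilinear system. We ask which other quantum devices give exactly the same mean output for every drive. The given system is lossless, while the device may have any finite number of levels and unmonitored fields. Both have identity scattering. We show that an irreducible lossless system is the cascade of a *core*, generated by the constant term of its Bloch equation, and a unital system. Suppose that a quantum channel encodes the initial states in the device so that all mean outputs are reproduced. Then, on the levels it uses, the device is the core followed by a stage that leaves mean fields unchanged. The whole system is forced to appear in this way if and only if it equals its core. Under a controllability condition, agreement from a single initial state suffices, and no encoding is assumed. The condition holds for generic $n$-level systems, and for a two-level system exactly when the constant term is non-zero. In particular, an irreducible finite-level device with the mean response of a lossless radiating two-level atom has that atom as its first stage.

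## 1 Introduction

A standard way to characterize a quantum emitter is to drive it with coherent light and average the homodyne signal. These averages obey a bilinear equation, and classical realization theory determines a minimal bilinear model up to similarity [1]. A similarity need not respect operator products, so this does not yet determine a quantum system. It can be upgraded to a unitary transformation for closed, fully controllable systems [2], and to a unitary or symplectic one for minimal linear quantum systems [12, 16]. For controlled open finite-level systems, the general theory gives only similarity [3, 18], and there are indistinguishable systems that are not unitarily equivalent [3]. Guţă and Kiukas [11, Theorem 1] obtain unitary equivalence from different data, namely the entire stationary quantum state of the output. They compare ergodic systems of equal dimension, all of whose fields are observed.

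Zhang and Petersen [22] decomposed the bilinear input-output model [6] of a two-level system by means of its matrices $A,B,C$. The model has a fourth ingredient, a constant vector $A_0$, which does not enter their rank conditions. They also showed that an orthogonal change of variables preserving the commutation relations is a rotation. Gu, Zhang and Petersen [10, Theorem 1] extended this to $n$ levels, assuming that the commutation and anticommutation relations are preserved.

In this paper, we ask whether the model already enforces these relations. *If an unknown device has the mean response of a given system, must it contain that system?* The given system is assumed lossless. The device may have any finite dimension and any Markovian coupling to unmonitored fields. All scattering matrices are the identity. The answer is governed by $A_0$.

* An irreducible system is a cascade of a core, generated by $A_0$, and a unital system (Theorem 4.1).
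* If a device reproduces all mean responses of an irreducible system from channel-encoded initial states, then, on the levels it uses, the core is its first stage. The whole system is forced to be its first stage if and only if the system equals its core (Theorem 4.2).
* For *affinely controllable* systems, we determine all devices that reproduce the mean response from even one initial state (Theorem 5.1). This class contains generic $n$-level systems and all two-level systems with $A_0\neq0$. No observability is assumed, and the dimensions need not agree.

The main step is Lemma 4.2, which shows that a certain averaged second moment occurs among the derivatives of the mean output. This forces equality in an operator Schwarz inequality, and the operator products can then be recovered.

Section 2 collects facts about completely positive maps, and Section 3 describes the model. Encoded initial states are treated in Section 4 and single initial states in Section 5. Section 6 applies the results to a two-level atom, and Section 7 concludes. Two longer proofs are given in the appendices.

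*Notation.* $\imath=\sqrt{-1}$, $M_n$ is the algebra of complex $n\times n$ matrices, and $X^*$ is the adjoint of $X$. We write $\mathrm{ad}_X=[X,\cdot\,]$ and $\{X,Y\}=XY+YX$. A state is identified with its density matrix, so $\rho(X)=\mathrm{tr}(\rho X)$. "Unital completely positive" is abbreviated UCP. The symbol $\cong$ denotes unitary equivalence, ignoring additive constants in Hamiltonians.

## 2 Completely positive maps

**Lemma 2.1** (Choi [4]). *A UCP map $\psi$ between $C^*$-algebras satisfies $\psi(X^*X)\ge\psi(X)^*\psi(X)$. If equality holds, then $\psi(YX)=\psi(Y)\psi(X)$ and $\psi(X^*Y)=\psi(X)^*\psi(Y)$ for all $Y$.*

A Lindblad generator with couplings $R$ has the form
$$\mathcal K=\imath\,\mathrm{ad}_H+\sum_R\mathcal D_R,\qquad \mathcal D_R(X)=\tfrac12\big(R^*[X,R]+[R^*,X]R\big).$$
The sum may include the Haar integral of a continuous family of couplings over a compact group. Every member of such a family counts as a coupling. Direct expansion gives
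$$\mathcal K(XY)=\mathcal K(X)Y+X\mathcal K(Y)+\sum_R[R^*,X][Y,R],\tag{2.1}$$
$$\mathcal D_R+\mathcal D_{R^*}=-\tfrac12(\mathrm{ad}_R\,\mathrm{ad}_{R^*}+\mathrm{ad}_{R^*}\,\mathrm{ad}_R).\tag{2.2}$$
In finite dimensions, the *ergodic projection* $E=\lim_{T\to\infty}T^{-1}\int_0^Te^{t\mathcal K}dt$ exists. It is UCP and satisfies $E^2=E$ and $E\mathcal K=\mathcal KE=0$.

**Lemma 2.2.** *If $X=E(X)$, then for every $Y$ and every coupling $R$,*
$$E(\mathcal D_RX)=0,\qquad E(XY)=E(XE(Y)),\qquad E(YX)=E(E(Y)X).$$

The last two identities are those of Choi and Effros [5].

**Proof.** By (2.1), $0=E\mathcal K(X^*X)=\sum_RE([X,R]^*[X,R])$, so each term vanishes. The same holds for $X^*$. Lemma 2.1 gives $E(Y[X,R])=E([R^*,X]Y)=0$ for all $Y$, which proves the first identity. With (2.1), it also gives $E(X\mathcal K(Y))=E(\mathcal K(Y)X)=0$. Hence $Y$ can be replaced by $e^{t\mathcal K}Y$, and then by $E(Y)$, in $E(XY)$ and $E(YX)$. $\blacksquare$

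## 3 An input-output model of finite-level systems

A *device* $G=(H,L,F)$ on $\mathbb C^n$ consists of a Hamiltonian $H$, couplings $L_1,\dots,L_m$ to monitored fields, and finitely many couplings $F_j$ to hidden vacuum fields. The number $m$ is the same for all devices being compared. The word *system* is reserved for a lossless device $G=(H,L)$, one with no hidden fields. Define
$$\mathcal L=\imath\,\mathrm{ad}_H+\sum_k\mathcal D_{L_k}+\sum_j\mathcal D_{F_j},\qquad \delta_kX=[X,L_k],\qquad\delta_k^\sharp X=[L_k^*,X].$$

Let $\mathcal F$ be the Fock space of the monitored fields, with annihilation processes $b_k$. Let $j_t(X)\in M_n\otimes B(\mathcal F)$ be the Heisenberg evolution of $X$, averaged over the hidden fields. By the Hudson–Parthasarathy theory [14], $j_t$ is UCP, it is a $*$-homomorphism when $G$ is a system, and
$$dj_t(X)=j_t(\mathcal LX)\,dt+\sum_k\big(j_t(\delta_kX)\,db_k^*+j_t(\delta_k^\sharp X)\,db_k\big),\qquad j_0(X)=X\otimes I.\tag{3.1}$$
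The outputs, averaged in the same way, are $j_t(L_k)dt+db_k$. For a system with $n=2$ and $m=1$, writing (3.1) for the Pauli matrices gives the model of [22]. In any dimension, the drift matrix $A$ represents $\mathcal L$ on $M_n/\mathbb CI$.

Let the step functions $f,g$ take the values $f^i,g^i\in\mathbb C^m$ on consecutive intervals of lengths $t_1,\dots,t_p$ that partition $[0,t]$. For the exponential vectors $\varepsilon(f),\varepsilon(g)$, Eq. (3.1) gives
$$\langle\varepsilon(f),j_t(X)\varepsilon(g)\rangle=\langle\varepsilon(f),\varepsilon(g)\rangle\,e^{t_1\mathcal L_{f^1,g^1}}\cdots e^{t_p\mathcal L_{f^p,g^p}}X,\tag{3.2}$$
where $\mathcal L_{f,g}=\mathcal L+\sum_k(\bar f_k\delta_k+g_k\delta_k^\sharp)$. With initial state $\rho$ and a coherent step input $u$, the mean output is therefore
$$y_k(t)=u_k(t)+\rho\big(e^{t_1\mathcal L_{u^1,u^1}}\cdots e^{t_p\mathcal L_{u^p,u^p}}L_k\big).$$
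We call the map $u\mapsto y$ the *mean response* of $(G,\rho)$.

A *word* $w$ is a finite, possibly empty, product of the letters $\mathcal L,\delta_k,\delta_k^\sharp$. It acts on the operators of each device through that device's parameters. A space of operators is *invariant* if all words preserve it.

**Lemma 3.1.** *Let $G,G'$ be devices on $\mathbb C^n,\mathbb C^{n'}$, and let $\psi,\psi'$ be linear maps from $M_n,M_{n'}$ to one matrix algebra. For $X\in M_n$ and $X'\in M_{n'}$, the following are equivalent.*

*(a) $\psi(wX)=\psi'(wX')$ for all words $w$.*

*(b) $(\psi\otimes\mathrm{id})j_t(X)=(\psi'\otimes\mathrm{id})j'_t(X')$ for all $t$.*

*(c) For all $t$, the two sides of (b) have the same expectation in every coherent state with step amplitude.*

**Proof.** Exponential vectors of step functions are total, so (a) implies (b) by (3.2). Clearly (b) implies (c). Given (c), differentiate (3.2), with $f=g$ and normalized vectors, once in each $t_i$ at zero. This gives (a) for products of the maps $\mathcal L_{u,u}$, $u\in\mathbb C^m$. Each letter is a linear combination of these maps, with coefficients independent of the device. $\blacksquare$

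In particular, $(G,\rho)$ and $(G',\rho')$ have the same mean response if and only if $\rho(wL_k)=\rho'(wL_k')$ for all $w$ and $k$.

Put $K=-\imath H-\frac12\sum_RR^*R$, where $R$ runs over all couplings. A non-zero subspace of $\mathbb C^n$ is *trapping* if it is preserved by $K$ and by all $L_k,L_k^*,F_j$. If $P$ is its projection, compressing the parameters by $P$ defines the *restriction* of the device, and $P(wX)P=w(PXP)$. A device is *irreducible* if it has no proper trapping subspace. For a system, this means that only scalars commute with all of $H,L_k,L_k^*$.

The next lemma uses a standard invariance argument; compare [20].

**Lemma 3.2.** *Suppose that no proper trapping subspace supports the state $\rho$. If $S\ge0$ and $\rho(wS)=0$ for all words $w$, then $S=0$.*

**Proof.** Let $P$ project onto the span of the supports of all states reached from $\rho$ by step inputs. Then $SP=0$, so it suffices to show that the range of $P$ is trapping.

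Choose a finite mixture $\nu$ of reached states with support projection $P$. Under a constant input $u$,
$$\dot\nu=K_u\nu+\nu K_u^*+\sum_RR\nu R^*,\qquad K_u=K+\sum_k(\bar u_kL_k-u_kL_k^*),$$
and $(I-P)\dot\nu=0$. Multiplying on the right by $I-P$ gives $(I-P)RP=0$ for each $R$. It follows that $(I-P)K_uP=0$ for every $u$, as required. $\blacksquare$

Feeding the output of a system $G=(H,L)$ into a device $U=(H_U,N,F)$ gives the *series product* $U\lhd G$ of [9]. It has monitored couplings $L_k\otimes I+I\otimes N_k$, hidden couplings $I\otimes F_j$, and Hamiltonian
$$H\otimes I+I\otimes H_U+H_c,\qquad H_c=\frac1{2\imath}\sum_k(L_k\otimes N_k^*-L_k^*\otimes N_k).$$
We call $G$ its *first stage*. The letters $\delta_k,\delta_k^\sharp$ act on $X\otimes Y$ by the Leibniz rule, and
$$\mathcal L(X\otimes Y)=\mathcal LX\otimes Y+X\otimes\mathcal LY+\sum_k\big(L_k^*X\otimes\delta_kY+XL_k\otimes\delta_k^\sharp Y\big).\tag{3.3}$$
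In particular, $w(X\otimes I)=wX\otimes I$. The following converse is a simple case of the normal form of Hasenöhrl and Caro [13].

**Lemma 3.3.** *Let $G'$ be a device on $\mathbb C^n\otimes\mathbb C^d$. If $M_n\otimes I$ is invariant and commutes with the hidden couplings, then $G'=U\lhd G$ for a system $G$ and a device $U$. One may require either that the $N_k$ be traceless, or that $G$ be any prescribed system satisfying $w(X\otimes I)=wX\otimes I$ for all $w$ and $X$.*

**Proof.** Derivations of $M_n$ are inner, so $L'_k=L_k\otimes I+I\otimes N_k$. Put $\tilde H=H'-H_c$. By (3.3),
$$\mathcal L(X\otimes I)=\sum_k\mathcal D_{L_k}X\otimes I+\imath[\tilde H,X\otimes I].$$
Hence $\mathrm{ad}_{\tilde H}$ preserves $M_n\otimes I$, and $\tilde H=H\otimes I+I\otimes H_U$ with Hermitian $H,H_U$. Any $L_k$ and Hermitian $H$ implementing the restricted derivations can be used, which gives the last assertion. $\blacksquare$

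## 4 A special case: initial states are encoded by a quantum channel

The main result of this section is Theorem 4.2. We begin with the decomposition that appears in it. For a system, define
$$Z=\sum_k[L_k,L_k^*],\qquad\text{so that}\qquad\mathrm{tr}(\mathcal LX)=\mathrm{tr}(ZX).$$
Thus $Z$ encodes the constant term of the Bloch equation. In the notation of [22], $Z=\sum_i(A_0)_i\sigma_i$. The system is *unital* if $Z=0$.

A device $U$ is *transparent* from a state $\tau$ if $\tau(wN_k)=0$ for all $w$ and $k$, that is, if its mean output always equals its input. We call $U$ transparent if such a state exists. A unital system with traceless couplings is transparent from the maximally mixed state, because the traceless matrices form an invariant space.

**Lemma 4.1.** *If $U$ is transparent from $\tau$, then $(U\lhd G,\rho\otimes\tau)$ and $(G,\rho)$ have the same mean response.*

**Proof.** Let $\mathcal N$ be the span of all $wN_k$. By (3.3), $M_n\otimes\mathcal N$ is invariant. It contains $I\otimes N_k$ and is annihilated by $\rho\otimes\tau$. $\blacksquare$

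**Theorem 4.1.** *Let $G$ be an irreducible system, and let $\mathcal A$ be the unital algebra generated by all $wZ$. There is a factorization $\mathbb C^n=\mathbb C^{n_0}\otimes\mathbb C^d$ in which*
$$\mathcal A=M_{n_0}\otimes I,\qquad G=U_0\lhd G_0,$$
*where $U_0$ is a unital system with traceless couplings. Moreover, $d=1$ if and only if $G$ cannot be written as $U\lhd G_1$ with $U$ unital of dimension greater than one.*

We call $G_0$ the *core* of $G$.

**Proof.** The algebra $\mathcal A$ is closed under adjoints and is invariant by (2.1). Let $p$ be a central projection of $\mathcal A$. Then $\delta_kp=\delta_k(p^2)=2p\,\delta_kp$, which forces $\delta_kp=0$. Likewise $\delta_k^\sharp p=0$. By (2.1), the same argument now gives $\imath[H,p]=\mathcal Lp=0$. Irreducibility makes $p$ scalar, so $\mathcal A=M_{n_0}\otimes I$.

Lemma 3.3 gives $G=U_0\lhd G_0$ with traceless $N_k$. Then $Z=Z_{G_0}\otimes I+I\otimes Z_{U_0}$ lies in $\mathcal A$. The traceless matrix $Z_{U_0}$ is therefore scalar, hence zero.

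Finally, if $G=U\lhd G_1$ with $U$ unital, the invariant algebra $M_{n_1}\otimes I$ of the first stage contains $Z$. It then contains $\mathcal A$, which proves the last assertion. $\blacksquare$

**Definition 4.1.** A device $G'$ *simulates* a system $G$ if there is a UCP map $\phi:M_{n'}\to M_n$ such that $(G',\rho\circ\phi)$ and $(G,\rho)$ have the same mean response for every state $\rho$. Equivalently, $\phi(wL_k')=wL_k$ for all $w$ and $k$. The simulation is *full* if no proper trapping subspace supports all the states $\rho\circ\phi$.

Every simulation becomes full after restriction to the smallest trapping subspace that supports these states.

Let words act componentwise on $M_n\oplus M_{n'}$. Denote by $\mathcal V$ the smallest invariant space containing $(I,I)$ and all pairs $(L_k,L_k')$ and $(L_k^*,L_k'^*)$. It is spanned by quantities seen in the mean output. The next lemma finds a sum of squares in it.

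**Lemma 4.2.** *For any system $G$ and device $G'$, there are Hermitian $\zeta_1,\dots,\zeta_q\in\mathcal V$ and a matrix $S\ge0$ such that*
$$\zeta_1^2+\dots+\zeta_q^2+(0,S)\in\mathcal V$$
*and the first component of $\zeta_1$ is $Z$. If $G'$ is lossless, one can take $\zeta_1=(Z,Z')$.*

The proof is in **Appendix A**.

**Lemma 4.3.** *Let $\phi$ be a full simulation of an irreducible system $G$ by $G'$. There is a unital $*$-homomorphism $\pi:\mathcal A\to M_{n'}$ that commutes with all words and satisfies $\phi\circ\pi=\mathrm{id}$. Its range commutes with the hidden couplings. If $G'$ is lossless, then $\pi(Z)=Z'$.*

**Proof.** Define
$$d_t(X,X')=(\phi\otimes\mathrm{id})j_t'(X')-j_t(X),\qquad\mathbb D=\bigcap_{t\ge0}\ker d_t.$$
The space $\mathbb D$ is closed under adjoints. By Lemma 3.1, it is invariant and contains $\mathcal V$.

Since $j_t$ is a homomorphism, Lemma 2.1 gives $d_t(\xi^*\xi)\ge0$ for $\xi\in\mathbb D$. Also $d_t(0,S)\ge0$ for $S\ge0$. By Lemma 3.2, applied to the state $\frac1n\mathrm{tr}\circ\phi$, such a pair $(0,S)$ lies in $\mathbb D$ only if $S=0$. Consequently, for $\xi_i\in\mathbb D$ and $S\ge0$,
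$$\sum_i\xi_i^*\xi_i+(0,S)\in\mathbb D\quad\Longrightarrow\quad S=0\ \text{ and every }\ \xi_i^*\xi_i\in\mathbb D.\tag{4.1}$$

Let
$$\mathbb B=\{\xi:\ \xi\mathbb D\subset\mathbb D,\ \mathbb D\xi\subset\mathbb D\}.$$
This is a unital $*$-algebra contained in $\mathbb D$. By Lemma 4.2 and (4.1), $\zeta_1^2\in\mathbb D$. This is the equality case of Lemma 2.1 for every map $(\phi\otimes\mathrm{id})j'_t$, so $\zeta_1\in\mathbb B$.

Next we show that $\mathbb B$ is invariant. For $\xi=(X,X')\in\mathbb B$, the space $\mathbb D$ contains
$$\mathcal L(\xi^*\xi)-\mathcal L(\xi^*)\xi-\xi^*\mathcal L(\xi)=\sum_k(\delta_k\xi)^*\delta_k\xi+\Big(0,\sum_j[X',F'_j]^*[X',F'_j]\Big).$$
By (4.1), $X'$ commutes with each $F_j'$. Applying this to $\xi^*$ shows that $X'$ also commutes with each $F_j'^*$.

For $\eta\in\mathbb D$ we have $(\delta_k\xi)\eta=\delta_k(\xi\eta)-\xi\,\delta_k\eta\in\mathbb D$. The same holds with the factors reversed and with $\delta_k^\sharp$ in place of $\delta_k$. Thus $\delta_k\xi,\delta_k^\sharp\xi\in\mathbb B$. The hidden terms of (2.1) vanish when one factor is $\xi$, so
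$$(\mathcal L\xi)\eta=\mathcal L(\xi\eta)-\xi\,\mathcal L\eta-\sum_k(\delta_k^\sharp\xi)\,\delta_k\eta\in\mathbb D.$$
Similarly $\eta\,\mathcal L\xi\in\mathbb D$. Hence $\mathcal L\xi\in\mathbb B$.

If $(0,X')\in\mathbb B$, then $(0,X'^*X')\in\mathbb D$, so $X'=0$. Therefore $\mathbb B$ is the graph of a unital $*$-homomorphism $\pi$ commuting with all words. Its domain is an invariant algebra containing $Z$, and so contains $\mathcal A$. The equation $d_0=0$ gives $\phi\circ\pi=\mathrm{id}$. The last assertion follows from $\zeta_1\in\mathbb B$. $\blacksquare$

**Theorem 4.2.** *Let $G=U_0\lhd G_0$ be an irreducible system, decomposed as in Theorem 4.1.*

**(i)** *If a finite-level device $G'$ fully simulates $G$, then $G'\cong U\lhd G_0$, where $U$ is transparent from some state $\tau$. If $G'$ is lossless, then $U$ is unital.*

**(ii)** *If $d=1$, then $G'\cong U\lhd G$ in (i), and the encoding is $\rho\mapsto\rho\otimes\tau$. Conversely, $U\lhd G$ simulates $G$ whenever $U$ is transparent.*

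**(iii)** *If $d>1$, then $G$ is fully simulated by a system with $n_0(d^2-1)$ levels, which does not have $G$ as a first stage.*

**Proof.** (i) Choose a basis in which $\pi(\mathcal A)=M_{n_0}\otimes I$ and $\pi$ is the obvious map. Lemmas 4.3 and 3.3 give $G'=U\lhd G_0$. In the lossless case, $\pi(Z)=Z'$ says that $Z_U=0$.

Put $\phi_0=(\mathrm{id}\otimes\frac1d\mathrm{tr})\circ\phi$. By Lemma 4.1, $\phi_0$ is a simulation of $G_0$. Since $\phi_0(X\otimes I)=X$, Lemma 2.1 gives $\phi_0(X\otimes Y)=\tau(Y)X$ for a state $\tau$. By Lemma 3.1,
$$\mathcal N:=\{W:\phi_0(wW)=0\text{ for all }w\}=\bigcap_t\ker\,(\phi_0\otimes\mathrm{id})j_t'.$$
On $M_{n_0}\otimes I$, the maps on the right agree with the homomorphic flow of $G_0$. Hence $\mathcal N$ is a bimodule over $M_{n_0}\otimes I$, by Lemma 2.1. It therefore has the form $M_{n_0}\otimes\mathcal N_U$.

Since $\mathcal N$ is invariant, (3.3) shows that $\mathcal N_U$ is invariant for $U$. It contains the monitored couplings of $U$, because $\phi_0$ is a simulation, and it is annihilated by $\tau$. Thus $U$ is transparent from $\tau$.

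(ii) Here $\phi=\phi_0$. The converse is Lemma 4.1.

(iii) Write $U_0=(H_0,N)$ and let $\bar U=(-H_0^\top,-N^\top)$, where each $N_k$ is transposed. This is the coherent absorber [19] of $U_0$. It is again unital with traceless couplings.

Let $\omega=d^{-1/2}\sum_ie_i\otimes e_i$, so that $(X\otimes Y^\top)\omega=(XY\otimes I)\omega$. The couplings of $\bar U\lhd U_0$ and their adjoints annihilate $\omega$. So does its Hamiltonian, because
$$H_c\,\omega=-\tfrac1{2\imath}(Z_{U_0}\otimes I)\omega=0.$$
The restriction $U_1$ to $\omega^\perp$ is thus unital with traceless couplings. By associativity of $\lhd$, the system $\bar U\lhd G$ is the direct sum of $G_0$ and $G'=U_1\lhd G_0$. Let $P$ project onto the second summand.

Let $\rho$ be a state of $G$ with marginal $\rho_0$ on the core. By Lemma 4.1, $(\bar U\lhd G,\rho\otimes I/d)$ has the mean response of $(G,\rho)$. Only the two diagonal blocks of this state contribute, and the first is $\rho_0/d^2$. By Lemma 4.1 again, $G'$ can reproduce the contribution of that block. Hence the channel
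$$\rho\longmapsto P\Big(\rho\otimes\frac Id\Big)P+\frac{\rho_0}{d^2}\otimes\frac{I}{d^2-1}$$
is a simulation of $G$ by $G'$. It is full, since it maps $I/n$ to an invertible state. Finally, $n=n_0d$ does not divide $n_0(d^2-1)$. $\blacksquare$

**Remark 4.1.**

1. A hidden environment can act only on the stage $U$. Extra levels and engineered dissipation cannot replace any part of the core.
2. Theorem 4.1 resembles a construction in ergodic theory, where a stationary action is a measure-preserving extension of its Radon–Nikodym factor [17].

## 5 The case of a single initial state

We now drop the encoding and assume only that one mean response is reproduced. This requires a hypothesis on $G$, as Scenario 4 in Section 6 shows. The main result is Theorem 5.1.

**Definition 5.1.** A system is *affinely controllable* if every non-zero invariant subspace of $M_n$ contains $I$.

Such a system is irreducible, since a matrix commuting with $H,L_k,L_k^*$ spans an invariant space. It also equals its core: if $d>1$, the matrices $X\otimes Y$ with $\mathrm{tr}\,Y=0$ span an invariant space without $I$.

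**Lemma 5.1.** *(a) Suppose that $A$ is invertible, and let $\rho_{ss}$ be the steady state. The system is affinely controllable if and only if the functionals $\rho_{ss}\circ w$ span the dual of $M_n$.*

*(b) A two-level system is affinely controllable if and only if $A_0\ne0$.*

*(c) For $n\ge2$ and $m\ge1$, all systems outside a proper real algebraic set of parameters are affinely controllable.*

**Proof.** (a) The common kernel of these functionals is invariant and does not contain $I$. Conversely, the ergodic projection of $\mathcal L$ is $\rho_{ss}(\cdot)I$. So every invariant space without $I$ is annihilated by $\rho_{ss}$ and lies in that kernel.

(b) If $Z=0$, the traceless matrices are invariant. If $Z\ne0$, two of the real and imaginary parts of the $L_k$ fail to commute, so their adjoint actions generate $\mathfrak{so}(3)$. The only candidate for a non-zero invariant space without $I$ is then the space of traceless matrices. It is not invariant, because $\mathrm{tr}(\mathcal LZ)=\mathrm{tr}\,Z^2>0$.

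(c) Where $A$ is invertible, $\rho_{ss}$ is rational in the parameters, and words of length less than $n^2$ suffice in (a). It is therefore enough to give one example.

Take $H=0$, let $L_1=J_-$ be the spin lowering operator on $\mathbb C^n$, and set the other couplings to zero. Every state decays to the lowest weight vector $v$, so $A$ is Hurwitz. The span of the words contains all spin rotations. Hence a matrix $X$ in the kernel of (a) satisfies $\langle e^{zJ_+}v,Xe^{zJ_+}v\rangle=0$ for all $z\in\mathbb C$. Comparing coefficients of $\bar z^az^b$ gives $X=0$. $\blacksquare$

For a device $G$, let $\hat G$ be the device with the same $H,F$ and the $2m$ monitored couplings $\sqrt2L_k,L_k^*$. It describes a thermal input. Its maps $\hat\delta_l$ are $\sqrt2\delta_k$ and $-\delta_k^\sharp$, and by (2.2),
$$\hat{\mathcal L}=\mathcal L+\tfrac12\sum_k(\delta_k\delta_k^\sharp+\delta_k^\sharp\delta_k).$$
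Passing to $\hat G$ therefore leaves the span of the words unchanged. The next lemma is standard.

**Lemma 5.2.** *For an irreducible system, the ergodic projection of $\hat{\mathcal L}$ is $\hat\rho(\cdot)I$, where $\hat\rho$ is a faithful state.*

**Proof.** Let $\hat\rho$ be a stationary state. The computation in Lemma 3.2, with $u=0$ and $\dot\nu=0$, shows that its support is preserved by $L_k,L_k^*$ and $H$. Hence $\hat\rho$ is faithful. If $\hat{\mathcal L}X=0$, apply $\hat\rho$ to (2.1) for the product $X^*X$. This shows that $X$ commutes with $L_k$ and $L_k^*$. It then commutes with $H$, and so is scalar. $\blacksquare$

**Lemma 5.3.** *Let $G$ be an affinely controllable system and $G'$ a device. If $(G,\rho)$ and $(G',\rho')$ have the same mean response for some states $\rho,\rho'$, then $G'$ simulates $G$.*

The proof is in **Appendix B**.

**Theorem 5.1.** *Let $G$ be an affinely controllable $n$-level system and $G'$ an $n'$-level device. The following are equivalent.*

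**(a)** *$(G,\rho)$ and $(G',\rho')$ have the same mean response for some states $\rho,\rho'$.*

**(b)** *$G'$ simulates $G$.*

**(c)** *The restriction of $G'$ to some trapping subspace is unitarily equivalent to $U\lhd G$ with $U$ transparent.*

*When these hold, $n'\ge n$. If $n'=n$, then $(H',L')\cong(H,L)$ and all hidden couplings are scalars. If $G'$ is irreducible, then $G'\cong U\lhd G$, so $n$ divides $n'$. If $G'$ is irreducible and lossless, then $U$ is unital with traceless couplings.*

**Proof.** Lemma 5.3 gives (a)$\Rightarrow$(b). Since $G$ equals its core, restriction to a full simulation and Theorem 4.2 give (b)$\Rightarrow$(c). Lemma 4.1 gives (c)$\Rightarrow$(a).

If $n'=n$, then $U$ is one-dimensional, and transparency gives $N_k=0$. If $G'$ is irreducible, its only trapping subspace is the whole space. If it is also lossless, then $U$ is unital by Theorem 4.2. It is irreducible too, since any $Y$ in its commutant gives an element $I\otimes Y$ of the commutant of $G'$. By Lemma 5.2, the map $Y\mapsto\mathrm{tr}(Y)I/\mathrm{tr}\,I$ lies in the span of its words. Transparency then gives $\mathrm{tr}\,N_k=0$. $\blacksquare$

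For affinely controllable systems, preservation of the operator relations, which is assumed in [10, 22], is automatic.

**Corollary 5.1.** *Let $G,G'$ be $n$-level systems, with $G$ affinely controllable. Let $T:M_n\to M_n$ be a linear map carrying the model of $G$ to that of $G'$, in the sense that $T(I)=I$, $T(L_k)=L_k'$ and $Tw=wT$ for all words. Then $T$ is a unitary conjugation. For $n=2$, it is a rotation.*

**Proof.** Let $\rho'$ be a stationary state of $\hat G'$. Then $\rho'\circ T$ is a normalized stationary functional of $\hat G$, so it equals $\hat\rho$. Thus $(G',\rho')$ and $(G,\hat\rho)$ have the same mean response. Theorem 5.1 provides a unitary conjugation $T_1$ that also intertwines the words.

The map $\theta=T_1^{-1}T-\mathrm{id}$ commutes with all words and annihilates $I$. If $\theta\ne0$, its range contains $I$, say $\theta(X)=I$. Applying the projection of Lemma 5.2 gives $I=\theta(\hat\rho(X)I)=0$, a contradiction. $\blacksquare$

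**Remark 5.1.**

1. For an affinely controllable system, the quantum realization of a mean response with the fewest levels is unique up to unitary equivalence, apart from scalar hidden couplings. First moments thus determine its entire input-output dynamics.
2. The bilinear model need not be minimal. For example, two radiating atoms on separate fields satisfy Lemma 5.1(a), although their correlations never affect the mean output.

## 6 An example

Consider the atom of [21], which is also the example in [22]. With ground state $|0\rangle$ and excited state $|1\rangle$, its parameters are
$$H=\alpha\sigma_2,\qquad L=\sqrt\gamma\,|0\rangle\langle1|,\qquad\gamma>0.$$
Here $Z=\gamma(2|0\rangle\langle0|-I)\ne0$, so Theorem 5.1 applies.

**Scenario 1.** Let $\alpha=0$, and take the three-level ladder
$$L'=\sqrt\gamma\,\big(|0\rangle\langle1|+\epsilon|1\rangle\langle2|\big),\qquad\epsilon\ne0.$$
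With $H'=0$, its response from $|0\rangle$ agrees with the atom's to first order in $u$. However, $L'$ and $L'^*$ generate $M_3$, so every device with this coupling is irreducible. Since $2$ does not divide $3$, no Hamiltonian, hidden environment or initial state makes the agreement exact.

**Scenario 2.** A traceless normal $2\times2$ matrix is unitarily equivalent to $\nu\sigma_3$ with $\nu\in\mathbb C$. Hence every irreducible four-level system with a mean response of the atom is equivalent to
$$L'=L\otimes I+\nu I\otimes\sigma_3,\qquad H'=H\otimes I+I\otimes H_U+\tfrac1{2\imath}(\bar\nu L-\nu L^*)\otimes\sigma_3.$$
Conversely, every system of this form, started in $\rho\otimes I/2$, has the mean response of the atom started in $\rho$.

**Scenario 3.** Add a level $|v\rangle$, and put $H'=H\oplus0$, $L'=L\oplus0$ and $F'=\sqrt\gamma\,|0\rangle\langle v|$. Starting from $|v\rangle$, the state is $r(t)\oplus p(t)$ with $p(t)=e^{-\gamma t}$. The block $r$ obeys the driven master equation of the atom with the source term $\gamma p|0\rangle\langle0|$. Since
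$$\gamma p|0\rangle\langle0|+\dot p\,I/2=pZ/2,$$
the matrix $r+pI/2$ obeys that equation without a source. As $L$ is traceless, this device has the mean response of the atom started in $I/2$. It uses all three levels, so the trapping subspace in Theorem 5.1(c) cannot be required to support the initial state.

**Scenario 4.** The feedback in [22, Section 6, Scenario 3] changes the coupling to $L=\frac{\sqrt\gamma}2\sigma_1$. For $\alpha\ne0$, the pair $(A,B)$ is controllable and $A$ is Hurwitz, but $A_0=0$. For any spin $j\ge\frac12$, take
$$L'=\sqrt\gamma J_1,\qquad H'=2\alpha J_2.$$
The couplings are Hermitian, so all letters are polynomials in commutators. The map $\sigma_i/2\mapsto J_i$ therefore intertwines them. Any state with $\rho'(J_i)=\rho(\sigma_i)/2$ gives the mean response of $\rho$. Thus the atom has irreducible imitators only in even dimensions, whereas after feedback it has them in every dimension $n'\ge2$.

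## 7 Conclusion

For an irreducible lossless system, the vector $A_0$ generates a part that every finite-level simulator of the mean output must contain. For an affinely controllable system this part is the whole system, and one mean response is enough to certify it.

We have not settled whether one mean response determines the core without affine controllability, for example for an atom fed by a unital system. Lossy reference systems, infinite-dimensional devices and approximate agreement are also left open.

## Appendix A.

**Proof of Lemma 4.2.** We work in $M_n\oplus M_{n'}$. In this proof, $H,L_k,Z$ denote the corresponding pairs, and $F_j=(0,F_j')$. Let $\mathcal W$ be the span of the words. It is a finite-dimensional algebra of linear maps, hence closed, and it preserves $\mathcal V$. Note that $Z=-\sum_k\delta_k(L_k^*)\in\mathcal V$.

Let $\mathfrak g$ be the real Lie algebra generated by all $L_k-L_k^*$ and $\imath(L_k+L_k^*)$. Let $\Gamma$ be the closure of the group generated by $\exp\mathfrak g$. It is a compact group of unitaries. The maps $\mathrm{ad}_x$ for $x\in\mathfrak g_{\mathbb C}$, and the conjugations $\mathrm{Ad}_g$ for $g\in\Gamma$, lie in $\mathcal W$. So does the Haar average $\Pi=\int\mathrm{Ad}_g\,dg$, which satisfies
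$$\Pi([x,Y])=0\qquad\text{for all }x\in\mathfrak g_{\mathbb C}\text{ and all }Y.\tag{A.1}$$

*Step 1: an auxiliary generator.* Since $\mathfrak g$ consists of skew-Hermitian matrices, it is the direct sum of its center $\mathfrak z$ and a semisimple ideal $\mathfrak s$. Write $L_k=C_k+R_k$ with $C_k\in\mathfrak z_{\mathbb C}$ and $R_k\in\mathfrak s_{\mathbb C}$. Then $\Gamma$ fixes $C_k$, and $\Pi R_k=0$. The cross terms therefore average to zero:
$$\int\mathcal D_{\mathrm{Ad}_gL_k}\,dg=\mathcal D_{C_k}+\int\mathcal D_{\mathrm{Ad}_gR_k}\,dg.$$

The tensor $\int\mathrm{Ad}_gR_k^*\otimes\mathrm{Ad}_gR_k\,dg$ is a $\Gamma$-invariant element of $\mathfrak s_{\mathbb C}\otimes\mathfrak s_{\mathbb C}$. By Schur's lemma it is a combination of the Casimir tensors of the simple ideals, so it is symmetric. As $\mathcal D_R$ is linear in $R^*\otimes R$, the integral on the right above is unchanged when $R_k$ is replaced by $R_k^*$. By (2.2), it lies in $\mathcal W$.

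Subtracting these integrals from $\int\mathrm{Ad}_g\,\mathcal L\,\mathrm{Ad}_g^{-1}dg$ shows that $\mathcal W$ contains the Lindblad generator
$$\mathcal K=\imath\,\mathrm{ad}_{\Pi H}+\sum_k\mathcal D_{C_k}+\sum_j\int\mathcal D_{\mathrm{Ad}_gF_j}\,dg.$$
Its ergodic projection $E$ also lies in $\mathcal W$. Both commute with every $\mathrm{Ad}_g$, and hence with $\Pi$.

The operators $\Pi H,C_k,C_k^*$ commute with $Z\in\mathfrak g_{\mathbb C}$. Hence $E$ fixes the first components of $Z$ and $Z^2$. If $G'$ is lossless, it fixes both components. Put $\zeta=E(Z)$, a Hermitian element of $\mathcal V$.

*Step 2: the identity*
$$\Pi E(\mathcal L\zeta)=\Pi E(\zeta^2).\tag{A.2}$$
We treat the three parts of $\mathcal L$ in turn. For the hidden part, $E(\mathcal D_{F_j}\zeta)=0$ by Lemma 2.2, since $F_j$ is a coupling of $\mathcal K$.

For the Hamiltonian part, two applications of Lemma 2.2 give
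$$E([H,\zeta])=E([E(H),\zeta])=E([E(H),Z]).$$
This is annihilated by $\Pi$, by (A.1).

For the monitored part, (A.1) gives $\Pi(L_k^*\zeta L_k)=\Pi(L_kL_k^*\zeta)=\Pi(\zeta L_kL_k^*)$. Hence
$$\sum_k\Pi(\mathcal D_{L_k}\zeta)=\tfrac12\Pi(\{Z,\zeta\}).$$
By Lemma 2.2, $\frac12E(\{Z,\zeta\})=E(\zeta^2)$. This proves (A.2).

*Step 3: the sum of squares.* The left side of (A.2) lies in $\mathcal V$. By Lemma 2.1, $E(\zeta^2)\ge\zeta^2$, with equality in the first component by Step 1. Therefore
$$\Pi(\zeta^2)+(0,S_0)\in\mathcal V\qquad\text{for some }S_0\ge0.$$
The symmetric tensor $Q=\int\mathrm{Ad}_g\zeta\otimes\mathrm{Ad}_g\zeta\,dg$ is positive definite on the real span of the orbit of $\zeta$. For large $\lambda$ we can thus write $\lambda Q=\sum_i\zeta_i\otimes\zeta_i$, with $\zeta_1=\zeta$ and all $\zeta_i$ in that span. These are Hermitian elements of $\mathcal V$. Multiplying the tensor factors gives $\lambda\Pi(\zeta^2)=\sum_i\zeta_i^2$, and we take $S=\lambda S_0$. $\blacksquare$

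## Appendix B.

The first step below is a continuous-time form of asymptotic completeness [15]. It adapts the fixed-point criterion of [8], whose relation to controllability is developed in [7].

**Proof of Lemma 5.3.** Let $\hat j_t,\hat j_t'$ be the flows of $\hat G,\hat G'$, and let $\Omega$ be the vacuum of their $2m$ monitored fields. Define the UCP maps
$$\Phi_t=(\rho\otimes\mathrm{id})\hat j_t,\qquad\Phi_t'=(\rho'\otimes\mathrm{id})\hat j_t'.$$
By hypothesis and by taking adjoints, $\rho(X)=\rho'(X')$ for all $(X,X')\in\mathcal V$. The space $\mathcal V$ is also preserved by the words of $\hat G,\hat G'$. Lemma 3.1 therefore gives
$$\Phi_t(X)=\Phi_t'(X')\qquad\text{for }(X,X')\in\mathcal V.\tag{B.1}$$

*Step 1: the observables of $G$ become functions of the input.* Let $\mu$ be the product of $\rho$ and the vacuum state. Put
$$\Delta_t(X)=\hat j_t(X)-I\otimes\Phi_t(X),\qquad c_t(X,Y)=\mu\big(\Delta_t(X)^*\Delta_t(Y)\big).$$
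The forms $c_t$ are positive semidefinite and uniformly bounded, and $c_t(I,I)=0$. Both terms of $\Delta_t$ satisfy the linear differential equation (3.1) for $\hat G$. The quantum Itô formula gives $\dot c_t=\Lambda c_t$, where
$$(\Lambda c)(X,Y)=c(\hat{\mathcal L}X,Y)+c(X,\hat{\mathcal L}Y)+\sum_{l=1}^{2m}c(\hat\delta_lX,\hat\delta_lY).$$

Let $c$ be a limit point of $T^{-1}\int_0^Tc_t\,dt$ as $T\to\infty$. Then $c\ge0$, $c(I,I)=0$ and $\Lambda c=0$. By Lemma 5.2 and (2.1), the form $s(X,Y)=\hat\rho(X^*Y)$ is positive definite and satisfies $\Lambda s=0$.

Suppose that $c\neq0$, and let $\lambda>0$ be the maximum of $c(X,X)/s(X,X)$. The form $\beta=\lambda s-c$ is positive semidefinite. Its null space $\mathcal N$ is non-zero and does not contain $I$. For $X\in\mathcal N$, the equation $(\Lambda\beta)(X,X)=0$ gives $\hat\delta_lX\in\mathcal N$ for all $l$. The equation $(\Lambda\beta)(X,Y)=0$ for arbitrary $Y$ then gives $\hat{\mathcal L}X\in\mathcal N$. Thus $\mathcal N$ is preserved by $\delta_k,\delta_k^\sharp$ and $\mathcal L$, which contradicts affine controllability.

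Hence $c=0$. Since each $c_t$ is positive semidefinite, there is a sequence $t_i$ along which $c_{t_i}\to0$.

*Step 2: the encoding.* Let $e_{ab}$ be the matrix units of $M_n$. Define $\phi_t:M_{n'}\to M_n$ by
$$\phi_t(X')_{ab}=\sum_{r=1}^n\big\langle\Phi_t(e_{ar})\Omega,\ \Phi_t'(X')\,\Phi_t(e_{br})\Omega\big\rangle.$$
This has the form $\sum_rV_r^*\Phi_t'(X')V_r$, where $V_re_b=\Phi_t(e_{br})\Omega$. The maps $\phi_t$ are therefore completely positive and uniformly bounded. Let $\phi$ be a limit point of $\phi_{t_i}$.

For $(X,X')\in\mathcal V$, Eq. (B.1) shows that the $r$th summand equals
$$\mu\big((I\otimes\Phi_t(e_{ar}))^*\,\hat j_t(X)\,(I\otimes\Phi_t(e_{br}))\big).$$
By the Cauchy–Schwarz inequality, replacing both occurrences of $I\otimes\Phi_t$ by $\hat j_t$ changes this by at most
$$\|X\|\big(c_t(e_{ar},e_{ar})^{1/2}+c_t(e_{br},e_{br})^{1/2}\big),$$
which tends to zero along $t_i$. Since $\hat j_t$ is a unital $*$-homomorphism, the sum after the replacement is
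$$\sum_r\mu\big(\hat j_t(e_{ra}Xe_{br})\big)=X_{ab}.$$
Thus $\phi(X')=X$ for all $(X,X')\in\mathcal V$. In particular, $\phi$ is unital and $\phi(wL_k')=wL_k$ for all $w$ and $k$. $\blacksquare$

## References

[1] R. W. Brockett. On the algebraic structure of bilinear systems. In *Theory and Applications of Variable Structure Systems*, Academic Press, 1972.

[2] D. Burgarth and K. Yuasa. Quantum system identification. arXiv:1104.0583.

[3] D. Burgarth and K. Yuasa. Identifiability of open quantum systems. arXiv:1401.5240.

[4] M.-D. Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. *Illinois J. Math.* 18, 1974.

[5] M.-D. Choi and E. G. Effros. Injectivity and operator spaces. *J. Funct. Anal.* 24, 1977.

[6] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii and M. R. James. Physical realizability and preservation of commutation and anticommutation relations for $n$-level quantum systems. *SIAM J. Control Optim.* 54, 2016.

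[7] R. Gohm, F. Haag and B. Kümmerer. Universal preparability of states and asymptotic completeness. arXiv:1605.00315.

[8] R. Gohm, B. Kümmerer and T. Lang. Non-commutative symbolic coding. *Ergodic Theory Dynam. Systems* 26, 2006.

[9] J. Gough and M. R. James. The series product and its application to quantum feedforward and feedback networks. arXiv:0707.0048.

[10] J. Gu, G. Zhang and I. R. Petersen. On the structure of quantum finite-level systems: decoherence-free subsystems, quantum nondemolition variables, and back-action-evading measurements. arXiv:2610.30616.

[11] M. Guţă and J. Kiukas. Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics. arXiv:1601.04355.

[12] M. Guţă and N. Yamamoto. System identification for passive linear quantum systems. arXiv:1303.3771.

[13] M. Hasenöhrl and M. C. Caro. On the generators of quantum dynamical semigroups with invariant subalgebras. arXiv:2202.06812.

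[14] R. L. Hudson and K. R. Parthasarathy. Quantum Itô's formula and stochastic evolutions. *Comm. Math. Phys.* 93, 1984.

[15] B. Kümmerer and H. Maassen. A scattering theory for Markov chains. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 3, 2000.

[16] M. Levitt and M. Guţă. Identification of single-input-single-output quantum linear systems. arXiv:1608.01227.

[17] A. Nevo and R. J. Zimmer. Rigidity of Furstenberg entropy for semisimple Lie group actions. *Ann. Sci. École Norm. Sup.* 33, 2000.

[18] W. Parvaiz, J. Aspman, A. Wodecki, G. Korpas and J. Marecek. Identifiability of autonomous and controlled open quantum systems. arXiv:2501.05270.

[19] K. Stannigel, P. Rabl and P. Zoller. Driven-dissipative preparation of entangled states in cascaded quantum-optical networks. *New J. Phys.* 14, 063014, 2012.

[20] F. Ticozzi and L. Viola. Quantum Markovian subsystems: invariance, attractivity, and control. arXiv:0705.1372.

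[21] J. Wang and H. M. Wiseman. Feedback-stabilization of an arbitrary pure state of a two-level atom. *Phys. Rev. A* 64, 063810, 2001.

[22] G. Zhang and I. R. Petersen. Structural decomposition for quantum two-level systems. *Automatica* 113, 2020.
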